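\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Optimal Control of the Multi-Phase Membrane Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an optimal control problem whose state consists of $m$ nonnegative functions with disjoint supports and whose controls enter the coefficients of the phases. The state constraint is not convex, and for $m\ge3$ the phases can meet at junctions. We assume that the coefficients stay bounded away from zero. In every dimension, and with no hypothesis on the free boundary, we prove that the control-to-state map is directionally differentiable at each control for which the sum of two adjacent coefficients is continuous near their interface. Every attainable state comes from such a control. The derivative changes sign across interfaces and vanishes at junctions and branch points, and only one-phase contact points can make it nonlinear. For constant symmetric control bounds, every local minimizer of the unregularized problem satisfies an explicit strong stationarity system. If the target is bounded, optimal controls tend to zero at each junction and branch point.
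\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Notation}
These symbols keep their meaning in all sections.
\begin{itemize}
\item $\Omega\subset\R^n$, $n\ge2$, is a bounded smooth domain, and $m\ge2$ is the number of phases.
\item $\Sigma=\{y\in[0,\infty)^m: y_iy_j=0\text{ for }i\ne j\}$, with distance $d(y,y')=\sum_i|y_i-y_i'|$.
\item For $y\in\R^m$ we put $\hat y_i=y_i-\sum_{j\neq i}y_j$ and $y_{ij}=y_i-y_j$. The Euclidean norm is $|y|$, and $e_1,\dots,e_m$ is the standard basis.
\item $\chi_D$ is the characteristic function of $D$, $\avg_D$ is the mean over $D$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega;\R^m)$.
\item ``q.e.'' means outside a set of zero capacity. Sobolev functions are identified with their quasi-continuous representatives.
\end{itemize}

\bigskip

Strongly competing populations are modeled by nonnegative densities with disjoint supports \cite{CTV}. Suppose that the $i$-th population is depleted at the rate $f_i$, and that we may change this rate by a limited amount $\phi_i$ in order to approach a desired configuration. Such an intervention moves the borders between the populations, the points where several borders meet, and the boundary of the uninhabited region. To characterize the best intervention one needs the first-order effect of all these motions.

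For one phase the state solves the obstacle problem. Mignot \cite{Mi} proved that its solution map is directionally differentiable, and this leads to the strong stationarity system of Mignot and Puel \cite{MP}. Wachsmuth \cite{Wa} extended that system to suitable control bounds.

For two phases, the difference of the densities solves a variational inequality of the second kind. De los Reyes and Meyer \cite{DM} obtained weak directional differentiability under assumptions that keep the phases apart. Christof and Meyer \cite{CM} allowed an interface, under structural assumptions on the zero set, and found a surface term in the derivative. Bozorgnia and Kungurtsev \cite{BK} considered the two-phase membrane with the control in the coefficients and derived an optimality system for a regularized equation. They single out explicit optimality conditions for the original problem as a difficulty, and they propose the multi-phase problem and multiple controls for further study.

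For three or more phases, $\Sigma$ is not isometric to an interval, and these methods do not apply. The state problem is studied in \cite{CTV,AS,KSS}, and triple junctions in problems of this type in \cite{DSS}. When all coefficients vanish, the state is a harmonic map into a tree, and its singular set has codimension two \cite{GS,CL}. In that setting the linearization at a triple junction is used in \cite{OV}, and a derivative with respect to the metric of the domain is computed in \cite{Z2}. The change of sign across interfaces, which will appear below, is familiar from the link between optimal partitions and Aharonov--Bohm operators \cite{NT}. With positive coefficients the state can vanish on open sets, and its singular set can contain a hypersurface. We know of no earlier differentiability theorem or unregularized optimality system for $m\ge3$ in this situation.

The problem treated here has four ingredients.
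\begin{itemize}
\item a) The data $g\in H^1(\Omega;\Sigma)\cap L^\infty$, $f\in C(\overline\Omega;\R^m)$, $z\in L^2(\Omega;\R^m)$, and constants $\lambda>0$ and $b$ with
\begin{equation}\label{strict}
0<b<\min_{i}\min_{\overline\Omega}f_i .
\end{equation}
\item b) The control $\phi$, taken from $U_{ad}=\{\phi\in L^2(\Omega;\R^m):|\phi_i|\le b\text{ for all }i\}$.
\item c) The state $u=T(\phi)\in H^1(\Omega;\Sigma)$, which solves
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\Delta u_i=f_i-\phi_i&\text{in }\{u_i>0\},\\
\Delta \hat u_i\le f_i-\phi_i&\text{in }\Omega,\\
u=g&\text{on }\partial\Omega .
\end{array}\right.
\end{equation}
\item d) The cost $J(\phi)=\frac12\int_\Omega|T(\phi)-z|^2\,dx+\frac\lambda2\int_\Omega|\phi|^2\,dx$.
\end{itemize}
\textbf{Problem (P).} Minimize $J$ over $U_{ad}$.

\medskip

We give a first-order theory for (P) that assumes nothing about the free boundary. Theorem \ref{thm:diff} computes the directional derivative of $T$ at every control that satisfies the continuity condition (C) of Subsection \ref{sub:lin}. All continuous controls satisfy (C), and every state is produced by a control that does. The theorem also shows that junctions and branch points never prevent the derivative from being linear. Theorem \ref{thm:opt} gives the optimality system at every local minimizer of (P), without assuming (C).

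The main step is Lemma \ref{lem:key}. It shows that the distance between two nearby states, divided by the size of the perturbation, has a limit that vanishes at \emph{every} singular point where two or more phases meet. The proof needs neither a classification of these points nor a bound on the size of the set they form, and it works for measurable coefficients.

Section 2 collects estimates for the state. Section 3 treats Lipschitz continuity and existence. In Section 4 we linearize the state equation, and in Section 5 we derive the optimality system.

\section{Background and Problem Setting}

We use the following facts from \cite[Chapters 6 and 9]{AH}. Quasi-every point is a Lebesgue point of a function in $H^1$. An inequality between $H^1$ functions that holds a.e.\ in an open set holds q.e.\ there. A function in $H^1_0(\Omega)$ belongs to $H_0^1(D)$, for $D\subset\Omega$ open, if and only if it vanishes q.e.\ in $\Omega\setminus D$.

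\subsection{Two-phase membrane problem}
Let $m=2$ and take a control of the form $(\varphi,-\varphi)$. Then \eqref{state} says that $y=u_1-u_2$ solves
\[
\Delta y=(f_1-\varphi)\chi_{\{y>0\}}-(f_2+\varphi)\chi_{\{y<0\}} .
\]
This is the state equation of \cite{BK}; see \cite{PSU} for its regularity theory. The admissible set in \cite{BK} lets the two coefficients vanish, which \eqref{strict} excludes.

\subsection{The state equation}
Fix $0<c_0<C_0$ such that $2c_0\le f_i-\phi_i\le C_0/2$ for all $\phi\in U_{ad}$. A \emph{coefficient} is a measurable map $q:\Omega\to[c_0,C_0]^m$. Put
\[
I_q(v)=\int_\Omega\Big(\frac12|\nabla v|^2+q\cdot v\Big)dx,\qquad K_g=\{v\in H^1(\Omega;\Sigma):v-g\in H_0^1\}.
\]
The next two lemmas are versions of facts that go back to \cite{CTV} and \cite{GS}. We prove them because the exact remainder terms will be needed.

\begin{lemma}\label{lem:state}
$I_q$ has a unique minimizer $u$ in $K_g$, called the state of $q$. Its components are bounded and subharmonic. It is the only element of $K_g$ such that, for all $i$,
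\begin{equation}\label{compl}
\mu_i:=q_i-\Delta\hat u_i\ge0,\qquad u_i=0\quad\mu_i\text{-a.e.}
\end{equation}
Moreover, for $v\in K_g$,
\begin{equation}\label{energy}
I_q(v)-I_q(u)=\frac12\int_\Omega|\nabla d(u,v)|^2dx+\sum_i\int_\Omega v_i\,d\mu_i .
\end{equation}
\end{lemma}

\begin{proof}
The direct method gives a minimizer $u$. Let $0\le\eta\in C_c^\infty(\Omega)$ and $t>0$. Replacing $u_i$ by $(u_i-t\eta)^+$ shows that $\Delta u_i\ge0$, so $u_i\le\|g\|_\infty$. The competitor
\[
v_i=(\hat u_i+t\eta)^+,\qquad v_j=(u_j-t\eta)^+\quad(j\ne i)
\]
satisfies $|\nabla v|=|\nabla(\hat u_i+t\eta)|$ and $q\cdot(v-u)\le t\eta q_i$. Hence $\mu_i\ge0$. Replacing $u_i$ by $(1\pm t\eta)u_i$ gives $\int\eta u_i\,d\mu_i=0$.

Now let $u,v\in H^1(\Omega;\Sigma)$ be arbitrary and $\delta=d(u,v)$. The domain is covered by the sets on which all components of $u$ and $v$ vanish except those with two given indices $i,j$. Almost everywhere on such a set the gradients of the other components vanish, $\hat u_i=-\hat u_j=u_{ij}$, the same holds for $v$, and $\delta=|v_{ij}-u_{ij}|$. Therefore, a.e.\ in $\Omega$ and for any $\eta\in H^1$,
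\begin{gather}
\tfrac12|\nabla v|^2-\tfrac12|\nabla u|^2=\tfrac12|\nabla\delta|^2+\sum_l\nabla\hat u_l\cdot\nabla(v_l-u_l),\label{alg1}\\
\sum_l\nabla(\hat v_l-\hat u_l)\cdot\nabla\big(\eta(v_l-u_l)\big)=\nabla\delta\cdot\nabla(\eta\delta).\label{alg2}
\end{gather}
By \eqref{alg1}, any $u\in K_g$ with \eqref{compl} satisfies \eqref{energy}, and so it is the unique minimizer.
\end{proof}

We define $T(\phi)$ as the state of $f-\phi$. Condition \eqref{compl} is the weak form of \eqref{state}.

\begin{lemma}\label{lem:comp}
Let $u,v$ be the states of $q,q'$, with measures $\mu_i,\mu_i'$. Put $\delta=d(u,v)$ and
\[
\nu[u,v]=\sum_i(v_i\mu_i+u_i\mu_i')\ge0 .
\]
For $\eta=1$, and for every compactly supported $\eta\in H^1\cap L^\infty$,
\begin{equation}\label{kato}
\int\nabla\delta\cdot\nabla(\eta\delta)\,dx+\int\eta\,d\nu[u,v]=\int\eta\,(q-q')\cdot(v-u)\,dx .
\end{equation}
In particular $\Delta\delta\ge-|q-q'|$.
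\end{lemma}

\begin{proof}
Test $\mu_l-\mu_l'$ with $\eta(v_l-u_l)$, sum over $l$, and use \eqref{compl} and \eqref{alg2}. For the last claim take $\eta=\varphi/(\delta+\eps)$ with $0\le\varphi\in C_c^\infty(\Omega)$, and let $\eps\to0$.
\end{proof}

The last inequality is local, so it also applies to a state and its translate. We write $\Omega_i=\{u_i>0\}$.

\begin{lemma}\label{lem:est}
Let $u$ be the state of $q$, let $B_{2r}=B_{2r}(x_0)\Subset\Omega$, and put $M=\sup_{B_{2r}}|u|$. With $\alpha=4/(n+4)$ and constants depending only on $n,m,c_0,C_0$, the following hold.
\begin{itemize}
\item[(a)] $\int_{B_r}|\nabla u|^2\le Cr^{n-2}M^2$, and $\int_{B_r\cap\{|u|\le s\}}|\nabla u|^2\le Csr^{n-2}M$ for $s>0$.
\item[(b)] $r^\alpha[u]_{C^\alpha(B_r)}\le C(M+r^2)$.
\item[(c)] If $x_0\in\overline{\Omega_i}$, then $\sup_{B_r}u_i\ge cr^2$.
\item[(d)] $\partial\Omega_i\cap\Omega$ has measure zero, and $\mu_i\ge q_i\chi_{\{u_i=0\}}$. The state does not change if each $q_i$ is modified outside $\Omega_i$.
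\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $y=|u|=\sum_i u_i$ is subharmonic and $|\nabla y|=|\nabla u|$. The first bound is Caccioppoli's inequality. Testing $\Delta y\ge0$ with $\eta\min(y,s)$ for a cutoff $\eta$ gives $\int_{\{y\le s\}}\eta|\nabla y|^2\le s\int|\nabla y||\nabla\eta|$, and the second bound follows.

(b) By scaling we may take $r=1$. For small $h\in\R^n$ the function $\delta_h=d(u(\cdot+h),u)$ satisfies $\Delta\delta_h\ge-C$ and $\|\delta_h\|_{L^2(B_{5/4})}\le C|h|M$. The mean value inequality on balls of radius $s$ gives $\delta_h\le C(s^{-n/2}|h|M+s^2)$ a.e.\ in $B_1$. Take $s=|h|^{2/(n+4)}$.

(c) The set $\Omega_i$ is open, and $\Delta u_i=q_i\geq c_0$ there. For $x_1\in\Omega_i$ apply the maximum principle to $u_i-c_0|x-x_1|^2/(2n)$ in $\Omega_i\cap B_r(x_1)$, and then let $x_1\to x_0$.

(d) If $\Omega_i$ has density zero at $x_0$, the mean value inequality gives $\sup_{B_r}u_i\le o(1)\sup_{B_{2r}}u_i$ as $r\to0$. Then $\sup_{B_r}u_i=o(r^2)$, so $x_0\notin\partial\Omega_i$ by (c). Lebesgue's density theorem gives the first claim. Next, $\mu_i=q_i+q_j$ in $\Omega_j$ for $j\ne i$, and $\mu_i=q_i$ in the interior of $\{u=0\}$. These open sets cover $\{u_i=0\}$ up to a null set. This proves the bound on $\mu_i$, which in turn shows that \eqref{compl} survives the modification of $q_i$.
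\end{proof}

If $u\cdot v=0$ at a point, then $d(u,v)=|u|+|v|$ there. So (d) implies
\begin{equation}\label{nulow}
\nu[u,v]\ge c_0\,d(u,v)\,\chi_{\{u\cdot v=0\}}\,dx .
\end{equation}

\subsection{The free boundary}
We say that phase $i$ is \emph{present} at $x\in\Omega$ if $x\in\overline{\Omega_i}$. In an open set where no phases other than $i,j$ are present, $u_{ij}=\hat u_i=-\hat u_j$ has bounded Laplacian by \eqref{compl}. There it is $C^{1,\beta}$ for all $\beta<1$, and
\begin{equation}\label{twophase}
\Delta u_{ij}=q_i\chi_{\{u_{ij}>0\}}-q_j\chi_{\{u_{ij}<0\}} .
\end{equation}
We divide the free boundary into three parts.
\begin{itemize}
\item The \emph{one-phase set} $Z_i$ consists of the points where $u=0$ and only phase $i$ is present.
\item The \emph{interface} $\Gamma_{ij}$ consists of the points where exactly the phases $i,j$ are present and $\nabla u_{ij}\ne0$. It is a $C^1$ hypersurface. We put $\Gamma=\bigcup\Gamma_{ij}$ and write $|\nabla u|=|\nabla u_{ij}|$ on $\Gamma_{ij}$.
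\item The \emph{singular set} $S$ consists of the \emph{junctions}, where at least three phases are present, and the \emph{branch points}, where exactly two phases $i,j$ are present and $\nabla u_{ij}=0$.
\end{itemize}
The set $S$ is closed in $\Omega$. Let $D_{ij}$ be the set of points of $\Omega\setminus S$ at which no phases other than $i,j$ are present. These sets are open and cover $\Omega\setminus S$.

The following growth estimate uses the comparison argument of Weiss \cite{We}, with a homogeneity that depends on the scale.

\begin{lemma}\label{lem:growth}
Let $u$ be a state, $0\in\Omega$, and $M(r)=\max_{\overline B_r}|u|$. If
\[
\liminf_{r\to0}r^{-\kappa}M(r)=0\quad\text{for every }\kappa<2,
\]
then $M(r)\le Cr^2|\log r|$ for small $r$.
\end{lemma}

\begin{proof}
Let $v\in K_g$ agree with $u$ outside $B_r$, and put $\delta=d(u,v)$. By \eqref{energy} and Poincar\'e's inequality,
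\[
\int_{B_r}|\nabla v|^2-\int_{B_r}|\nabla u|^2\ge\int_{B_r}\big(|\nabla\delta|^2-2C_0\delta\big)\ge-Cr^{n+2}.
\]
Let $\kappa\in[1,2)$ and let $v$ be the $\kappa$-homogeneous extension of $u|_{\partial B_r}$. For a.e.\ $r$ we obtain, with $\nabla_{\!\rm tan}$ the tangential gradient,
\[
\frac{n+2\kappa-2}{r}\int_{B_r}|\nabla u|^2\le\int_{\partial B_r}\Big(|\nabla_{\!\rm tan} u|^2+\frac{\kappa^2}{r^2}|u|^2\Big)+Cr^{n+1}.
\]
Put $E=r^{2-n}\int_{B_r}|\nabla u|^2$, $H=r^{1-n}\int_{\partial B_r}|u|^2$ and $W_\kappa=r^{-2\kappa}(E-\kappa H)$. Differentiating and inserting the last inequality gives
\[
W_\kappa'(r)\ge r^{2-n-2\kappa}\int_{\partial B_r}\Big|\partial_ru-\frac\kappa ru\Big|^2-Cr^{3-2\kappa},
\]
with $C$ independent of $\kappa$. By hypothesis $\limsup_{r\to0}W_\kappa\ge0$. Hence
\[
E(r)-\kappa H(r)\ge-\frac{Cr^4}{2-\kappa}\qquad\text{for all }\kappa\in[1,2).
\]
Let $Y=(1+H/r^4)^{1/2}$, and at each radius choose $2-\kappa=1/Y(r)$. Subharmonicity gives $rH'\ge2E$, so
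\[
r(Y^2)'\ge2r^{-4}(E-2H)\ge-CY .
\]
Thus $rY'\ge-C$ and $Y(r)\le C|\log r|$. Finally, $M(r)^2\le CH(2r)$ by subharmonicity.
\end{proof}

\section{Existence and Properties of Minimizers}

Fix an exponent $s_*$ with $2n/(n+2)<s_*<2$.

\begin{theorem}\label{thm:lip}
The states $u,v$ of two coefficients $q,q'$ satisfy
\[
\|\nabla d(u,v)\|_{L^2}^2+\nu[u,v](\Omega)\le C\|q-q'\|_{L^{s_*}}^2,\qquad \|d(u,v)\|_{L^\infty}\le C\|q-q'\|_{L^\infty}.
\]
Problem {\rm(P)} has a solution.
\end{theorem}

\begin{proof}
We have $d(u,v)\in H^1_0(\Omega)$. The first estimate follows from \eqref{kato} with $\eta=1$ and Sobolev's inequality. The second follows from $\Delta d(u,v)\ge-|q-q'|$.

Let $\phi^k\rightharpoonup\phi$ be a minimizing sequence, and put $u^k=T(\phi^k)$ and $u=T(\phi)$. Comparison with $g$ shows that $u^k$ is bounded in $H^1$, hence precompact in $L^2$. By \eqref{kato},
\[
\|\nabla d(u,u^k)\|_{L^2}^2\le(\phi^k-\phi,u^k-u)\to0 .
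\]
So $u^k\to u$ in $L^2$, and $J(\phi)\le\liminf J(\phi^k)$.
\end{proof}

\section{Linearization of the State Equation}

\subsection{The linearized problem}\label{sub:lin}
Fix $\phi\in U_{ad}$, and let $u=T(\phi)$ and $q=f-\phi$. The derivative will contain the trace of $q_i+q_j$ on $\Gamma_{ij}$, so we impose the following condition.
\begin{itemize}
\item[(C)] For all $i\ne j$, $q_i+q_j$ agrees a.e.\ with a continuous function in a neighborhood of $\Gamma_{ij}$.
\end{itemize}
Let
\[
\cL=\{w\in L^2(\Omega;\R^m):w_i=0\text{ a.e.\ outside }\Omega_i\text{ for all }i\}.
\]

\begin{remark}\label{rem:hat}
Condition (C) does not restrict the state. Given any $\phi\in U_{ad}$, put $\psi_i=\phi_i\chi_{\Omega_i}$, so that $\psi\in\cL$. Then $\hat\psi\in U_{ad}$ and $\hat\psi_i=\phi_i$ in $\Omega_i$. Hence $T(\hat\psi)=u$ by Lemma \ref{lem:est}(d). Moreover $\hat\psi_i+\hat\psi_j=0$ in $D_{ij}$. So $\hat\psi$ satisfies (C), with $q_i+q_j=f_i+f_j$ near $\Gamma_{ij}$.
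\end{remark}

Assume (C), and let $\gamma$ be the measure on $\Gamma$ given by
\[
d\gamma=\frac{q_i+q_j}{|\nabla u|}\,d\sigma\quad\text{on }\Gamma_{ij},
\]
where $\sigma$ is surface measure. Define
\begin{align*}
\cH&=\big\{w\in\cL:\ w_{ij}\in H^1_{\rm loc}(D_{ij})\text{ for }i\neq j,\ \ |w|\in H_0^1(\Omega\setminus S)\cap L^2(\gamma)\big\},\\
\cK&=\big\{w\in\cH:\ w_i\ge0\text{ q.e.\ on }Z_i\text{ for all }i\big\},\\
a(w,\zeta)&=\sum_i\int_{\Omega_i}\nabla w_i\cdot\nabla\zeta_i\,dx+\sum_{i<j}\int_{\Gamma_{ij}}w_{ij}\,\zeta_{ij}\,d\gamma .
\end{align*}
The definition of $\cK$ makes sense because $w_i=w_{ij}$ is an $H^1$ function near $Z_i$. On $\Gamma_{ij}$, the traces of $w_i$ from $\Omega_i$ and of $w_j$ from $\Omega_j$ are opposite. So $w$ behaves like a two-valued function, which changes sign along a loop that crosses an odd number of interfaces. Since $|w|=|w_{ij}|$ in $D_{ij}$,
\[
\|w\|^2:=a(w,w)=\int_\Omega\big|\nabla|w|\big|^2dx+\int_\Gamma|w|^2d\gamma .
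\]

\begin{lemma}\label{lem:space}
$(\cH,a)$ is a Hilbert space, compactly embedded in $\cL$, and $\cK$ is a closed convex cone. The elements of $\cK$ with compact support in $\Omega\setminus S$ are dense in $\cK$.
\end{lemma}

\begin{proof}
A nonnegative function in $H^1(\Omega\setminus S)$ that lies below an element of $H^1_0(\Omega\setminus S)$ belongs to $H^1_0(\Omega\setminus S)$. Hence $\cH$ is a vector space. A Cauchy sequence $w^k$ converges in $L^2$, and $w^k_{ij}$ converges in $H^1(D_{ij})$. Also $|w^k|$ is bounded in $H_0^1(\Omega\setminus S)$. With Fatou's lemma on $\Gamma$, this gives completeness of $\cH$ and closedness of $\cK$. Bounded sets of $\cH$ are precompact in each $L^2_{\rm loc}(\Omega_i)$ and bounded in a Lebesgue space with exponent above $2$. So they are precompact in $\cL$.

Given $\zeta\in\cK$, choose $0\le\psi_l\in C_c^\infty(\Omega\setminus S)$ with $\psi_l\to|\zeta|$ in $H^1$ and q.e. Put $\zeta^l_i=\max(-\psi_l,\min(\psi_l,\zeta_i))$. Then $\zeta^l\in\cK$ and $|\zeta-\zeta^l|=(|\zeta|-\psi_l)^+$. This tends to zero in $H^1$, and in $L^2(\gamma)$ by dominated convergence.
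\end{proof}

For $h\in L^2(\Omega;\R^m)$, define $Gh\in\cH$ by $a(Gh,\zeta)=(h,\zeta)$ for all $\zeta\in\cH$. The operator $G$ is compact, and $G(\cL)$ is dense in $\cH$. Let $\Pi$ be the projection onto $\cK$ in $\cH$, and put $\Lambda(h)=\Pi Gh$. Thus $w=\Lambda(h)$ is the unique solution of
\begin{equation}\label{lin}
w\in\cK,\qquad a(w,\zeta)\ge(h,\zeta)\ \text{ for all }\zeta\in\cK,\qquad a(w,w)\le(h,w).
\end{equation}
The map $\Lambda$ is positively homogeneous, and it is Lipschitz from $L^{s_*}$ to $\cH$.

\subsection{Behavior at the singular set}
Condition (C) is not used in this subsection. Given states $u^k,v^k$ and numbers $t_k>0$, we write
\begin{equation}\label{quot}
\rho_k=\frac{d(u^k,v^k)}{t_k},\qquad\nu_k=\frac{\nu[u^k,v^k]}{t_k^2},\qquad\tau_k=|\nabla\rho_k|^2dx+\nu_k .
\end{equation}

\begin{lemma}\label{lem:key}
Let the states $u^k,v^k$ converge uniformly to $u$, and let $t_k\to0$. Suppose that $\rho_k\rightharpoonup\rho$ in $H_0^1(\Omega)$ and that $\tau_k\to\tau$ vaguely. Suppose also that $\rho$ is bounded and that $\Delta(\rho^2)\ge2\tau-C$ for some constant $C$. Then
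\[
\lim_{r\to0}\ \esssup_{B_r(x_0)}\rho=0\qquad\text{for every }x_0\in S .
\]
\end{lemma}

\begin{proof}
Take $x_0=0$, and put $M(r)=\max_{\overline B_r}|u|$ and $\eps(r)=r^{2-n}\tau(\overline B_r)$. The function $\rho^2+C|x|^2$ is bounded and subharmonic, with Laplacian at least $2\tau$. Its supremum and its mean over $B_r$ therefore have the same limit $\rho_0^2$, with $\rho_0\geq0$. Jensen's formula gives $\int_0\eps(r)\,dr/r<\infty$. Hence
\begin{equation}\label{small}
\avg_{B_r}|\rho-\rho_0|^2\to0,\qquad\eps(r)\to0,\qquad\sum_{l\ \rm large}\eps(2^{-l})<\infty .
\end{equation}
We assume $\rho_0>0$ and show that $0\in\Gamma$, which is a contradiction. The constants below may depend on $\rho_0$, but not on $r$ or $k$.

\smallskip
\emph{Step 1. The cost of passing from one phase to another.} We claim that, for small $r$,
\begin{equation}\label{cost}
M(8r)\le8^4M(r)\quad\Longrightarrow\quad\eps(4r)\ge\frac{c\,r^2}{M(r)} .
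\end{equation}
Choose $i$ and $x'\in\overline B_r$ with $u_i(x')=M(r)$. Let $M'=u_j(x'')$ be the largest value in $\overline B_{2r}$ of the components other than $u_i$. At least two phases are present at $0$, so $M'\ge cr^2$. Since $\Delta\hat u_i\le C_0$ and $\hat u_i(0)=0$, we have $\avg_{B_{2r}}\hat u_i\le Cr^2$. Since $u_i$ is subharmonic,
\[
M(r)\le2^n\avg_{B_{2r}}u_i\le C(M'+r^2)\le CM'.
\]
By Lemma \ref{lem:est}(b) there is $c_1\in(0,1)$, independent of $r$, such that $u_i\ge cM(r)$ in $B_{c_1r}(x')$ and $u_j\ge cM(r)$ in $B_{c_1r}(x'')$. Put $s_k=\rho_0t_k/4$. For large $k$ we have $u_i^k>s_k$ in the first ball and $u_j^k>s_k$ in the second.

Consider the segments $\ell_\xi=[x'+\xi,x''+\xi]\subset B_{4r}$ with $\xi\perp x''-x'$ and $|\xi|<c_1r$. Their length is comparable to $r$. The one-dimensional Sobolev inequality gives
\[
\limsup_{k\to\infty}\int\sup_{\ell_\xi}|\rho_k-\rho_0|^2\,d\xi\le Cr^{n-1}\Big(\avg_{B_{4r}}|\rho-\rho_0|^2+\eps(4r)\Big).
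\]
So, for $r$ small and then $k$ large, $\rho_k\ge\rho_0/2$ on all of $\ell_\xi$ for at least half of the parameters $\xi$.

Fix such a segment and traverse it from $x'+\xi$. Take the first point where $\sum_{l\ne i}u_l^k=s_k$, and the last point before it where $u_i^k=s_k$. Between these two points $|u^k|\le s_k$ and $d(u^k,v^k)\ge2s_k$. Thus $v^k$ does not vanish there, and it stays in a single phase. The two endpoints lie in different phases of $u^k$, so one of these phases differs from that of $v^k$. The corresponding component of $u^k$ varies between $0$ and $s_k$. It follows that $\int_{\ell_\xi\cap A_k}|\nabla u^k|\ge s_k$, where
\[
A_k=B_{4r}\cap\{|u^k|\le s_k,\ u^k\cdot v^k=0,\ \rho_k\ge\rho_0/2\}.
\]
Integrate in $\xi$, and use the Cauchy--Schwarz inequality and Lemma \ref{lem:est}(a):
\[
c\,r^{n-1}s_k\le\int_{A_k}|\nabla u^k|\le C|A_k|^{1/2}\big(s_kr^{n-2}M(r)\big)^{1/2}.
\]
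Hence $|A_k|\ge ct_kr^n/M(r)$. By \eqref{nulow}, $\nu_k(B_{4r})\ge c|A_k|/t_k\ge cr^n/M(r)$. Letting $k\to\infty$ proves \eqref{cost}.

\smallskip
\emph{Step 2. The state vanishes to order less than two.} Suppose that the hypothesis of Lemma \ref{lem:growth} holds, and let $r_l=8^{-l}$. Then $cr_l^2\le M(r_l)\le Cl\,r_l^2$ for large $l$. If the condition $M(8r_l)\le8^4M(r_l)$ fails for $N'$ indices $l\le N$, then $c\,8^{-2N}\le M(r_N)\le C8^{-4N'}$. So $N'\le N/2+C$, and the condition holds on a set of indices of lower density at least $1/2$. On that set \eqref{cost} gives $\eps(4r_l)\ge c/l$, which contradicts \eqref{small}. Consequently there is $\kappa\in(1,2)$ such that
\begin{equation}\label{order}
M(r)\ge r^\kappa\qquad\text{for all small }r .
\end{equation}

\smallskip
\emph{Step 3. Harmonic approximation.} We use the direction from $u^k$ to $v^k$ to give $|u|$ a sign. Put
\[
\omega_i^k=\frac{\hat v_i^k-\hat u_i^k}{t_k},\qquad U_k=\sum_iu_i^k\,\omega_i^k\in H^1(\Omega).
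\]
On $\{u_i^k>0\}$ we have $|\omega_i^k|=\rho_k$, and hence $|\nabla\omega_i^k|=|\nabla\rho_k|$ a.e. Therefore
\[
|U_k|=|u^k|\rho_k,\qquad|\nabla U_k|\le\rho_k|\nabla u^k|+|u^k||\nabla\rho_k| .
\]
Along a subsequence, $U_k\to U$ in $L^1_{\rm loc}$, with $|U|=|u|\rho$. By Lemma \ref{lem:est}(a) and \eqref{small}, the total variation of $U$ in $B_{r/2}$ is at most $Cr^{n-1}M(r)$.

For $\varphi\in C_c^\infty(B_{r/2})$,
\[
\nabla U_k\cdot\nabla\varphi=\sum_i\Big(\nabla u_i^k\cdot\nabla(\varphi\omega_i^k)-\varphi\nabla u_i^k\cdot\nabla\omega_i^k+u_i^k\nabla\omega_i^k\cdot\nabla\varphi\Big).
\]
Let $q^k$ and $\mu^k_i$ be the coefficient and the measures of $u^k$. The identity $\sum_iy_i\hat y_i'=\sum_i\hat y_iy_i'$ and \eqref{compl} give
\[
\sum_i\int\nabla u_i^k\cdot\nabla(\varphi\omega_i^k)=\frac1{t_k}\sum_i\int\varphi\,v_i^k\,d\mu_i^k-\int\varphi\,q^k\cdot\frac{v^k-u^k}{t_k}.
\]
The right side is at most $t_k\int|\varphi|\,d\nu_k+C_0\int|\varphi|\rho_k$ in absolute value. We estimate the other two terms by the Cauchy--Schwarz inequality and let $k\to\infty$. This yields
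\begin{equation}\label{almost}
\Big|\int U\Delta\varphi\Big|\le Cr^{n-2}\big(\|\varphi\|_\infty+r\|\nabla\varphi\|_\infty\big)\big(r^2+M(r)\eps(r)^{1/2}\big).
\end{equation}

By \eqref{order}, $r^2/M(r)\to0$. Hence every sequence $r\to0$ has a subsequence along which $U(rx)/(\rho_0M(r))$ converges in $L^1(B_{1/2})$ to a harmonic function $P$. By \eqref{small} and Lemma \ref{lem:est}(b), $|u(rx)|/M(r)$ then converges to $|P|$ uniformly in $B_{1/2}$. In particular $|P|\le1$ and $P(0)=0$. Taylor's formula for $P$ now gives a constant $C_1=C_1(n)$ with the following property. For each $\theta\in(0,1/4)$ and all sufficiently small $r$, there is $e\in\R^n$ such that
\begin{equation}\label{flat}
\big||u(x)|-|e\cdot x|\big|\le C_1\theta^2M(r)\qquad\text{in }\overline B_{\theta r}.
\end{equation}

\smallskip
\emph{Step 4. Only two phases are present.} This step is a variant of the clean-up argument of \cite{CL}. Fix $\kappa'\in(\kappa,2)$. Let $\theta$ be so small that $\beta:=C_1\theta^{2-\kappa'}<1/2$, and now put $r_l=\theta^l$. Call $l$ \emph{good} if $M(r_{l+1})\ge\theta^{\kappa'}M(r_l)$. Counting as in Step 2 and using \eqref{order}, we find at least $(1-\kappa/\kappa')N-C_\theta$ good indices $l\le N$.

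Let $l$ be large and good, and put $R=r_{l+1}$. By \eqref{flat}, $\big||u|-|e\cdot x|\big|\le\beta M(R)$ in $\overline B_R$. Hence $|e|R\ge M(R)/2$, and $u\ne0$ in the two caps $B_R\cap\{\pm e\cdot x>2\beta R|e|\}$. Each cap is connected, so it lies in one phase.

Suppose that three phases, say $1,2,3$, are present at $0$. One of them, say $u_i$, vanishes in both caps. Within $B_R$ it is thus supported in a slab of width $4\beta R$. This slab fills at most half of any ball of radius $C\beta R$. Iterating the mean value inequality on such balls gives
\[
\sup_{B_{R/2}}u_i\le2\exp(-c/\beta)\sup_{B_R}u_i,\qquad c=c(n)>0 .
\]
The nondecreasing function $F(r)=\prod_{j=1}^3\sup_{B_r}u_j$ therefore satisfies $F(r_{l+2})\le2\exp(-c/\beta)F(r_{l+1})$ for every large good $l$. On the other hand, $F(r)\ge cr^6$ by Lemma \ref{lem:est}(c). Comparing the two bounds at $r_N$ as $N\to\infty$ gives
\[
(1-\kappa/\kappa')\,(c/\beta-\log2)\le6\log(1/\theta).
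\]
This is false for small $\theta$, because $1/\beta$ grows like a power of $1/\theta$.

So exactly two phases $i,j$ are present at $0$. Near $0$ the gradient of $u_{ij}$ is H\"older continuous with every exponent below $1$. Now \eqref{order} forces $\nabla u_{ij}(0)\ne0$, that is, $0\in\Gamma_{ij}$.
\end{proof}

\subsection{Differentiability of $T$}

\begin{proposition}\label{prop:seq}
Assume {\rm(C)}. Let $u^k$ and $v^k$ be the states of the coefficients $q^k$ and $q^k-t_kh^k$. Suppose that $t_k\to0^+$, that $q^k\to q$ in $L^\infty$, that $h^k$ is bounded in $L^\infty$, and that $h^k\rightharpoonup h$ in $L^2$. Suppose further that either $q^k=q$ for all $k$, or $\cK=\cH$. Then, with $w=\Lambda(h)$ and the notation \eqref{quot},
\[
w^k:=\frac{v^k-u^k}{t_k}\to w\ \text{ in }L^2,\qquad\rho_k\to|w|\ \text{ in }H_0^1(\Omega),\qquad\nu_k\to|w|^2\gamma\ \text{ vaguely}.
\]
The function $|w|$ is bounded and tends to zero at every point of $S$.
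\end{proposition}

\begin{proof}
Since \eqref{lin} has only one solution, we may pass to subsequences.

\smallskip
\emph{Step 1. Compactness.} By Theorem \ref{thm:lip}, $u^k$ and $v^k$ converge uniformly to $u$, $\rho_k$ is bounded in $H^1_0\cap L^\infty$, and $\tau_k(\Omega)\le C$. Let $\rho_k\rightharpoonup\rho$ and $\tau_k\to\tau$. By \eqref{kato}, $\Delta(\rho_k^2)=2\tau_k-2h^k\cdot w^k\ge2\tau_k-C$. Lemma \ref{lem:key} shows that $\rho$ tends to zero at every point of $S$. Hence $\rho\in H_0^1(\Omega\setminus S)$.

By Lemma \ref{lem:est}(c) and uniform convergence, $u_l^k$ and $v_l^k$ vanish for large $k$ on any compact subset of $\Omega\setminus\overline{\Omega_l}$. So on compact subsets of $D_{ij}$, for large $k$, only the phases $i,j$ occur and $|w_{ij}^k|=\rho_k$. We may assume that $w_{ij}^k$ converges a.e.\ and weakly in $H^1_{\rm loc}(D_{ij})$. At a point of $\Omega_i$ we eventually have $w^k=w_i^ke_i$. At an interior point of $\{u=0\}$ we eventually have $w^k=0$. The remaining points form a null set. Thus $w^k$ converges boundedly a.e.\ to some $w\in\cL$ with $|w|=\rho$ and $w_{ij}\in H^1_{\rm loc}(D_{ij})$.

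\smallskip
\emph{Step 2. The interfaces.} Near a point of $\Gamma_{ij}$, choose coordinates and a cylinder $Q=B'\times(-r,r)\Subset D_{ij}$ in which $q_i+q_j$ is continuous, $\partial_nu_{ij}\ge c$, and $\Gamma_{ij}$ is a graph $x_n=\psi(x')$ with $|\psi|<r/2$. By \eqref{twophase}, $u_{ij}^k$ and $v_{ij}^k$ converge to $u_{ij}$ in $C^1(\overline Q)$. Their zero sets are graphs of functions $\psi_k$ and $\tilde\psi_k$, which converge uniformly to $\psi$. The mean value theorem for $v_{ij}^k$ gives
\[
w_{ij}^k(x',\psi_k)=\big(\partial_nu_{ij}(x',\psi)+o(1)\big)\frac{\psi_k-\tilde\psi_k}{t_k}.
\]
Also $|w^k_{ij}(x',\psi_k)-w^k_{ij}(x',\psi)|^2\le|\psi_k-\psi|\int|\partial_nw_{ij}^k|^2dx_n$. By compactness of the trace,
\begin{equation}\label{speed}
\frac{\psi_k-\tilde\psi_k}{t_k}\to\frac{w_{ij}}{\partial_nu_{ij}}(x',\psi)\qquad\text{in }L^2(B').
\end{equation}
Subtracting the equations \eqref{twophase} for the two states, we get
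\[
\Delta w_{ij}^k=(q_i^k+q_j^k)\frac{\chi_{\{x_n>\tilde\psi_k\}}-\chi_{\{x_n>\psi_k\}}}{t_k}-h_i^k\chi_{\{x_n>\tilde\psi_k\}}+h_j^k\chi_{\{x_n<\tilde\psi_k\}} .
\]
On the graph, $dx'/\partial_nu_{ij}=d\sigma/|\nabla u|$. So \eqref{speed} and (C) yield
\begin{equation}\label{trans}
-\Delta w_{ij}+w_{ij}\gamma=h_i\chi_{\Omega_i}-h_j\chi_{\Omega_j}\qquad\text{in }Q .
\end{equation}

In $Q$ the measure $\mu_i$ of $u^k$ equals $(q_i^k+q_j^k)\chi_{\{u^k_{ij}<0\}}dx$, and the other three measures have the analogous form. Hence $\nu_k$ is carried by the layer between the two graphs, where its density is
\[
t_k^{-2}\big(q_i+q_j+o(1)\big)\big(|u_{ij}^k|+|v_{ij}^k|\big).
\]
The integral of $|u_{ij}^k|+|v_{ij}^k|$ across the layer is $(\partial_nu_{ij}+o(1))(\psi_k-\tilde\psi_k)^2$. By \eqref{speed}, $\nu_k\to|w|^2\gamma$ in $Q$. Therefore $\int|w|^2d\gamma\le\liminf\nu_k(\Omega)$, and $w\in\cH$. Now \eqref{kato} with $\eta=1$ gives
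\begin{equation}\label{lsc}
a(w,w)\le\liminf\tau_k(\Omega)=\lim\,(h^k,w^k)=(h,w).
\end{equation}

\smallskip
\emph{Step 3. The one-phase set.} If $q^k=q$, then $w_i^k\ge0$ on $Z_i$. This convex constraint passes to weak limits in $H^1$. So $w\in\cK$ in both cases of the proposition.

It remains to prove that $a(w,\zeta)\ge(h,\zeta)$ for $\zeta\in\cK$. By Lemma \ref{lem:space} and a partition of unity, we may assume that $\zeta$ is supported either in a cylinder $Q$ as above, or in a ball $B\Subset\Omega$ in whose closure no phase other than $i$ is present. In the first case, test \eqref{trans} with $\zeta_{ij}$.

In the second case $\zeta=\zeta_ie_i$. We have $-\Delta w_i=h_i$ in $\Omega_i$, because $-\Delta w^k_i=h^k_i$ on its compact subsets for large $k$. The function $\zeta_i^-$ vanishes q.e.\ in $B\setminus\Omega_i$, so it belongs to $H^1_0(B\cap\Omega_i)$ and is an admissible test function. If $\cK=\cH$, the same is true of $\zeta_i^+$. If $q^k=q$, then \eqref{twophase} gives
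\[
-\Delta w_i^k=\frac{q_i-(q_i-t_kh_i^k)\chi_{\{v_i^k>0\}}}{t_k}\ge h_i^k\qquad\text{a.e.\ in }B\cap\Omega_i .
\]
Here $\Delta w^k_i\in L^\infty(B)$, and $\zeta_i^+=0$ a.e.\ outside $\Omega_i$. So $\int\nabla w_i^k\cdot\nabla\zeta_i^+\ge\int h_i^k\zeta_i^+$, and we pass to the limit.

Thus $w$ solves \eqref{lin}. Taking $\zeta=w$ shows that equality holds in \eqref{lsc}. Both parts of $\tau_k(\Omega)$ are lower semicontinuous, so each converges to the corresponding part of $a(w,w)$. This gives the stated convergence of $\rho_k$ and $\nu_k$.
\end{proof}

\begin{theorem}\label{thm:diff}
Assume \eqref{strict}, and let $\phi\in U_{ad}$ satisfy {\rm(C)}.
\begin{itemize}
\item[(i)] As $\|h\|_{L^2}\to0$ with $\phi+h\in U_{ad}$,
\[
\|T(\phi+h)-T(\phi)-\Lambda(h)\|_{L^2}=o(\|h\|_{L^2}).
\]
If $h$ is bounded, then $|\Lambda(h)|$ is bounded and tends to zero at every junction and every branch point.
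\item[(ii)] The derivative $\Lambda$ is linear if and only if $\cK=\cH$. This holds whenever $\{u=0\}$ has positive upper density at quasi-every point of $\bigcup_iZ_i$, whatever the set $S$ may be.
\item[(iii)] If $\Lambda$ is linear, then the derivative is strict, in the sense that
\[
\|T(\phi'+h)-T(\phi')-\Lambda(h)\|_{L^2}=o(\|h\|_{L^2})
\]
as $\|\phi'-\phi\|_{L^\infty}+\|h\|_{L^2}\to0$ with $\phi',\phi'+h\in U_{ad}$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (ii). If $\cK=\cH$, then $\Lambda=G$. Conversely, if $\Lambda$ is linear, then so is $\Pi$, because $G$ has dense range. Then $\cK$ is a subspace. For $w\in\cH$ and a cutoff $\eta\ge0$ supported near a point of $Z_i$, the function $\eta|w_i|e_i$ lies in $\cK$, and hence so does its negative. Thus $w_i=0$ q.e.\ on $Z_i$, and $w\in\cK$. Under the density condition, any $w_i$ vanishes at quasi-every point of $Z_i$, because such a point is a Lebesgue point and $w_i=0$ a.e.\ on $\{u=0\}$.

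For (i) and (iii), let $\phi^k\to\phi$ in $L^\infty$, with $\phi^k=\phi$ in case (i). Let $\phi^k$ and $\phi^k+t_kh^k$ be admissible, with $\|h^k\|_{L^2}=1$ and $t_k\to0^+$. Put
\[
R_k(h)=\Big\|\frac{T(\phi^k+t_kh)-T(\phi^k)}{t_k}-\Lambda(h)\Big\|_{L^2},\qquad h^{k,N}=h^k\chi_{\{|h^k|\le N\}} .
\]
The control $\phi^k+t_kh^{k,N}$ is admissible. By Proposition \ref{prop:seq} and the compactness of $G$, $R_k(h^{k,N})\to0$ for each $N$. By Theorem \ref{thm:lip},
\[
R_k(h^k)\le R_k(h^{k,N})+C\|h^k-h^{k,N}\|_{L^{s_*}}\le R_k(h^{k,N})+CN^{1-2/s_*}.
\]
Letting $k\to\infty$ and then $N\to\infty$ gives $R_k(h^k)\to0$. The last statement in (i) is contained in Proposition \ref{prop:seq}.
\end{proof}

\begin{example}
The derivative need not be Lipschitz continuous at a junction. Let $\Omega=B_1\subset\R^2$, $m=3$ and $q_i=1$. In polar coordinates put
\[
u_1=r^{3/2}\cos\frac{3\theta}2+\frac{r^2}4(1+2\cos2\theta)\qquad\text{for }|\theta|<\frac\pi3,
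\]
and $u_1=0$ elsewhere. Let $u_2,u_3$ be its rotations by $\pm2\pi/3$. Then $u$ satisfies \eqref{compl}, $S=\{0\}$, and the sets $Z_i$ are empty. Let $\eta\in C_c^\infty(B_1)$ equal $1$ near $0$, and put $w_i=\eta\,\partial_1u_i$ in $\Omega_i$. Differentiating \eqref{twophase} and using Lemma \ref{lem:space}, we find $w=\Lambda(h)$ for the bounded function
\[
h_i=-\big(2\nabla\eta\cdot\nabla\partial_1u_i+\Delta\eta\,\partial_1u_i\big)\chi_{\Omega_i}.
\]
On the ray $\theta=0$ we have $w_1=\frac32r^{1/2}+O(r)$.
\end{example}

\section{Characterization of Optimal Pairs}

In this section $\cH$, $\cK$, $a$ and $\Lambda$ are built from the state $u$ and the measure
\[
d\gamma=\frac{f_i+f_j}{|\nabla u|}\,d\sigma\quad\text{on }\Gamma_{ij}.
\]
For $s>0$, let $P_s$ denote componentwise truncation to $[-s,s]$. Since $P_s$ is odd and Lipschitz, it maps $\cH$ into itself.

\begin{theorem}\label{thm:opt}
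Assume \eqref{strict}. Let $\phi$ be a local minimizer of {\rm(P)} in the $L^2$ topology, and let $u=T(\phi)$. Then there is an adjoint state $p$ such that
\begin{equation}\label{system}
\left\{\begin{array}{l}
p\in\cK,\\[2pt]
a(p,\zeta)\le(u-z,\zeta)\quad\text{for all }\zeta\in\cK,\\[2pt]
\phi=P_b(-p/\lambda).
\end{array}\right.
\end{equation}
If $z$ is bounded, then $p$ is bounded, and both $|p|$ and $|\phi|$ tend to zero at every junction and every branch point of $u$.
\end{theorem}

Written out, \eqref{system} says that $p_i=0$ a.e.\ outside $\Omega_i$, that $|p|=0$ on $\partial\Omega$ and q.e.\ on $S$, and that
\[
\left\{\begin{array}{ll}
-\Delta p_i=u_i-z_i&\text{in }\Omega_i,\\[2pt]
-\Delta p_{ij}+p_{ij}\gamma=(u_i-z_i)\chi_{\Omega_i}-(u_j-z_j)\chi_{\Omega_j}&\text{near }\Gamma_{ij}.
\end{array}\right.
\]
On the one-phase sets it contains the sign conditions of strong stationarity known from \cite{MP}. If $\cK=\cH$, then simply $p=G(u-z)$.

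\begin{proof}
Steps 2--4 adapt to the space $\cH$ the treatment of control bounds in \cite{Wa}.

\smallskip
\emph{Step 1. The first-order inequality.} Shrinking $\phi_i$ outside $\Omega_i$ does not change the state, by Lemma \ref{lem:est}(d). Hence $\phi\in\cL$. By Remark \ref{rem:hat}, $\hat\phi$ has the state $u$, satisfies (C), and gives the measure $\gamma$ above.

Let $\psi\in\cL\cap U_{ad}$, $h=\psi-\phi$ and $\phi^t=\phi+th$ for $0<t<1$. Put
\[
u^t=T(\hat\phi+t\hat h),\qquad\tilde\phi_i^t=(\hat\phi_i+t\hat h_i)\chi_{\{u_i^t>0\}} .
\]
Then $\tilde\phi^t\in U_{ad}$, and $T(\tilde\phi^t)=u^t$ by Lemma \ref{lem:est}(d). Since $|\hat\phi_i+t\hat h_i|=|\phi^t|$ for every $i$, we have $|\tilde\phi^t|\le|\phi^t|$. Also $\tilde\phi^t\to\phi$ boundedly a.e. Indeed, at a point of $\Omega_i$ we eventually have $\tilde\phi^t=\phi^t$, and on $\{u=0\}$ both vanish. So for small $t$,
\[
J(\phi)\le J(\tilde\phi^t)\le\frac12\|u^t-z\|_{L^2}^2+\frac\lambda2\|\phi^t\|_{L^2}^2 .
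\]
We apply Theorem \ref{thm:diff} at $\hat\phi$ and note that $\Lambda(\hat h)=\Lambda(h)$. This gives
\begin{equation}\label{Bstat}
(u-z,\Lambda(h))+\lambda(\phi,h)\ge0\qquad\text{for all }h\in\cT,
\end{equation}
where $\cT$ is the closed convex cone in $\cL$ generated by the directions $\psi-\phi$. Its dual cone is
\[
\cT^*=\big\{k\in\cL:\ k_i\ge0\text{ a.e.\ on }\{\phi_i<b\},\ \ k_i\le0\text{ a.e.\ on }\{\phi_i>-b\}\big\}.
\]
For $p\in\cL$, the relation $\lambda\phi+p\in\cT^*$ is equivalent to $\phi=P_b(-p/\lambda)$.

\smallskip
\emph{Step 2. The control belongs to $\cH$.} Let $p^0=G(u-z)$. The set $\{\lambda\phi+p:\|p\|\le\|p^0\|\}$ is convex and compact in $\cL$. If it did not meet $\cT^*$, separation would give $h\in\cT$ with $\lambda(\phi,h)+\|p^0\|\,\|Gh\|<0$. This contradicts \eqref{Bstat}, because
\[
(u-z,\Lambda(h))=a(p^0,\Pi Gh)\le\|p^0\|\,\|Gh\| .
\]
So $\phi$ is a truncation of an element of $\cH$, and $\phi\in\cH$.

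Put $\cN=\cT^*\cap\cH$. By the bipolar theorem, the closure of $G(\cT)$ in $\cH$ is
\[
\cC=\{\xi\in\cH:a(\xi,k)\ge0\text{ for all }k\in\cN\}.
\]
Since $(\phi,h)=a(\phi,Gh)$, inequality \eqref{Bstat} extends by continuity to
\begin{equation}\label{Bstat2}
a(p^0,\Pi\xi)+\lambda\,a(\phi,\xi)\ge0\qquad\text{for all }\xi\in\cC .
\end{equation}

\smallskip
\emph{Step 3. We have $-\phi\in\cK$ and $\cN\subset\cK$.} Suppose that $\phi_i>0$ on a subset of $Z_i$ of positive capacity. This subset contains a compact set of positive capacity. Let $\pi\in H^{-1}(\Omega)$ be its equilibrium measure, and define $\xi\in\cH$ by $a(\xi,\zeta)=-\int\zeta_i\,d\pi$. Then $a(\xi,\zeta)\le0$ for $\zeta\in\cK$, so $\Pi\xi=0$. For $k\in\cN$ we have $\min(k_i^+,\phi_i^+)=0$ a.e., and hence q.e.\ near $Z_i$. Thus $k_i\le0$ $\pi$-a.e., which shows that $\xi\in\cC$. Now \eqref{Bstat2} gives $\int\phi_i\,d\pi\le0$, a contradiction. So $-\phi\in\cK$.

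For $k\in\cN$ we also have $\min(k_i^-,b-\phi_i)=0$ a.e., and hence q.e.\ near $Z_i$. Since $\phi_i\le0<b$ q.e.\ on $Z_i$, it follows that $k\in\cK$.

\smallskip
\emph{Step 4. The adjoint state.} Let $\cK^\circ=\{k\in\cH:a(k,\zeta)\le0\text{ for all }\zeta\in\cK\}$. For $k'\in\cN$ and $k''\in\cK^\circ$, Step 3 gives $\|k'-k''\|^2\ge\|k'\|^2+\|k''\|^2$. By weak compactness, the convex cone $\cN-\cK^\circ$ is closed. Its dual cone is $\cC\cap\cK$. On that set $\Pi\xi=\xi$, so \eqref{Bstat2} reads $a(p^0+\lambda\phi,\xi)\ge0$. By the bipolar theorem, $p^0+\lambda\phi=k'-k''$ for some $k'\in\cN$ and $k''\in\cK^\circ$. Put
\[
p=p^0+k''=k'-\lambda\phi .
\]
The first expression gives the inequality in \eqref{system}. The second gives $p\in\cK$ and $\lambda\phi+p\in\cT^*$.

\smallskip
\emph{Step 5. Decay at the singular set.} Let $z$ be bounded. Taking $\zeta=p-P_s(p)\in\cK$ gives
\[
\int\big|\nabla(|p|-s)^+\big|^2\le C\int(|p|-s)^+\qquad\text{for all }s>0 .
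\]
Stampacchia's iteration shows that $p$ is bounded. Taking $\zeta=\eta p$ with $0\le\eta\in C_c^\infty(\Omega)$ then gives
\[
\Delta(|p|^2)\ge2\tau-C,\qquad\tau:=\big|\nabla|p|\big|^2dx+|p|^2\gamma .
\]
Choose bounded $h^l\in\cL$ with $Gh^l\to p$ in $\cH$. Then $\Lambda(h^l)\to\Pi p=p$, so $|\Lambda(h^l)|\to|p|$ in $H^1_0(\Omega)$ and in $L^2(\gamma)$. Apply Proposition \ref{prop:seq} at $\hat\phi$ to each $h^l$, and take a diagonal sequence. We obtain $t_l\to0$ such that the states $v^l$ of $f-\hat\phi-t_lh^l$ converge uniformly to $u$, and the pairs $(u,v^l)$ satisfy $\rho_l\to|p|$ in $H_0^1$ and $\tau_l\to\tau$ vaguely. By Lemma \ref{lem:key}, $|p|$ tends to zero at every point of $S$. The same holds for $|\phi|\le|p|/\lambda$.
\end{proof}

\begin{remark}
The system \eqref{system} is equivalent to the first-order inequality \eqref{Bstat}. Indeed, for $h\in\cT$ it gives
\[
(u-z,\Lambda(h))\ge a(p,\Lambda(h))\ge(h,p)\ge-\lambda(\phi,h).
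\]
\end{remark}

\begin{remark}
Junctions also force optimal controls to vanish away from $S$. Let $z$ be bounded. Near $\Gamma_{ij}$, $\Delta p_{ij}$ is a bounded function plus a bounded density on a $C^1$ hypersurface, so $p_{ij}$ is continuous. Consider a closed $C^1$ curve in $\Gamma\cup\bigcup_i\Omega_i$ that crosses $\Gamma$ transversally an odd number of times. If $|p|$ had no zero on it, then $\sum_ip_i$ would keep its sign between crossings and change sign at each of them, which is impossible. So $|\phi|$ vanishes somewhere on every such curve.
\end{remark}

\section{Conclusion}

For coefficients bounded away from zero, we have linearized the multi-phase membrane problem at every attainable state, in every dimension and for any number of phases. Interfaces contribute a change of sign and a surface term. Junctions and branch points contribute a homogeneous Dirichlet condition. Only the one-phase set can make the derivative nonlinear. This description gives an optimality system for the unregularized control problem.

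Three questions remain open. The strict inequality in \eqref{strict} enters through Lemma \ref{lem:est}(c) and \eqref{nulow}, and we do not treat coefficients that may vanish. The symmetry of the control bounds is used to continue a control across an interface, and other bounds would require a different transmission condition to be examined. Finally, Lemma \ref{lem:key} gives no rate of decay at the singular set. Such a rate would be useful in the error analysis of numerical methods based on \eqref{system}.

\end{document}
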